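# Exchanging Two Blocks Separates Statistical Equivalence from Streaming Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to separate statistical equivalence from streaming memory? Anonymous (2027) constructed two learning problems with asymptotically equivalent experiments, equal Gram matrices and equal robust-SQ profiles on a growing interval, but different memory requirements. We give a short proof of the full theorem. Each of our concepts has two blocks, one carrying a long secret and one a shorter secret. The two classes differ only in which block uses equality tests and which uses parity. A change of basis shows that they have the same small subfamilies, so their profiles agree and never have to be computed. The proof needs no auxiliary code. For $N=2^R$ concepts, it also enlarges the radius of agreement from order $\sqrt{R/\log R}$ to order $R/(\log R)^{3/2}$.

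## 1 Introduction

Two data sources can be interchangeable for a statistician and still place different demands on a streaming learner. Anonymous (2027, Theorem 1.1), called the *source paper* below, showed that this can happen even when their Gram matrices and robust statistical-query (SQ) profiles match. Much of that proof builds and decodes a sign code that forces both profiles to equal an explicit step function. We obtain equality of the profiles from a symmetry.

Let $E_{s,m}$ and $H_{s,m}$ denote the experiments of $m$ labeled examples from the easy and hard classes at index $s$, and let $\Delta$ be Le Cam distance. The definitions are recalled in Section 2.

**Theorem 1.1** (Equivalent experiments with different memory)**.** *Fix $B>0$. There are explicit Boolean classes $\mathcal C_s^E,\mathcal C_s^H$ with a common index set, each consisting of $N=N_s$ concepts on $N$ uniformly sampled points, such that $R:=\log_2N\to\infty$ and the following hold for all sufficiently large $s$.*

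1. *$\sup_{m\ge0}\Delta(E_{s,m},H_{s,m})\le R^{-B}$.*
2. *A proper one-pass learner recovers each easy target exactly with probability at least $2/3$, from $R^{O_B(1)}$ samples and with $O(R^2/\log R)$ bits.*
3. *Fix $p\ge1$. An ordered $p$-pass learner that achieves error at most $1/64$ on each hard target with probability at least $2/3$ needs $\Omega_p(R^2)$ bits or $N^{\Omega_p(1)}$ samples. The learner may be randomized, nonuniform and improper.*
4. *The base Gram matrices are equal, and distinct concepts in either class disagree with probability at least $1/8$.*
5. *The robust-SQ profiles are equal for $1\le\mu\le M_s$, where $M_s=\Theta_B(R/(\log R)^{3/2})$.*
6. *Points and targets have $R$-bit encodings. Evaluation and easy learning take bit time polynomial in $R$, and an exactly uniform point is given by $R$ fair bits.*

This implies every assertion of the source theorem, which has disagreement $1/16$ in part 4, radius $\Theta(\sqrt{R/\log R})$ in part 5, and expected polynomial sampling time in part 6.

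*Proof sketch.* For $u\in\mathbb F_q^k$ we define an equality block $e_u$ and a parity block $h_u$. The two families have the same Gram matrix, and $e_u,h_u$ differ on an $O(1/q)$ fraction of points. Let $v$ range over a subspace of dimension $\ell<k$, and concatenate truth tables:
$$\text{easy concept }(e_u\mid h_v),\qquad\text{hard concept }(h_u\mid e_v).$$
The easy learner can afford to store a binary system for the short secret $v$. The hard learner faces parity in the long secret $u$. Any $\ell$ long secrets become short after a change of basis, and exchanging the blocks then carries any $\ell$ concepts from one class to the other. SQ witnesses of radius $\mu$ have only $O(\mu)$ members, so they transfer in both directions. □

**Proof mechanism.** Concatenation does two jobs. It supplies the symmetry just described. It also multiplies the numbers of concepts while only adding the numbers of points, which leaves room to make the two counts equal. This replaces the source paper's balanced sign groups, exact profile formula, small-bias code, code-recovery phase and five-block table of multiplicities. No dilution parameter is needed either, because an equality test over a large field is already nearly constant.

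**Relation to prior work.** The separation is due to the source paper, whose proof is the only earlier one we know. We keep four of its ideas and prove the versions we need:

- matching field-equality tests, which admit compact elimination, with a mixture of parities and constants;
- comparing experiments separately for short and long samples;
- bounding SQ witnesses by a second moment on a constant region;
- reducing from parity with hard-wired auxiliary randomness.

The new ingredient is the exchange of unequal blocks in Sections 4.2 and 4.3. Our correlation calculation uses the pairwise independence of random affine maps, familiar from universal hashing (Carter & Wegman, 1979). SQ dimension is due to Blum et al. (1994), and its nearby-distribution version to Gonen et al. (2020).

We import one theorem, the constant-pass parity lower bound of Lyu et al. (2023), which extends Raz (2016). The source paper imports the same theorem for the same step. Zhang (2026) has recently given it a short proof that also covers growing pass counts.

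## 2 Streaming learners, profiles and experiments

Logarithms have base two. A problem is a family $(c_\theta)_{\theta\in\Theta}$ of $\{-1,1\}$-valued functions on a finite set $\mathcal X$ with uniform distribution $P$. Examples are independent pairs $(x,c_\theta(x))$ with $x\sim P$. A hypothesis $g:\mathcal X\to\{-1,1\}$ has error $P[g\ne c_\theta]$. The base Gram matrix is $(\mathbb E_P[c_\theta c_{\theta'}])_{\theta,\theta'}$.

An ordered $p$-pass learner with $b$ bits is a branching program of width at most $2^b$ that reads one list of $m$ examples $p$ times in the same order. Its transitions may depend arbitrarily on the layer and on independent coins. Its last state determines its hypothesis.

**Definition 2.1** (Witnesses and the robust-SQ profile)**.** For $\mu\ge1$, a *$\mu$-witness of size $r$* consists of distinct concepts $c_1,\dots,c_r$ and a distribution $Q$ such that
$$P(x)/\mu\le Q(x)\le\mu P(x)\quad(x\in\mathcal X),\qquad |\mathbb E_Q[c_ic_j]|\le1/r\quad(i\ne j).$$
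The profile $\mathcal R(\mu)$ is the largest size of a $\mu$-witness.

**Definition 2.2** (Le Cam distance)**.** For $J\in\{E,H\}$, let $P^{(m)}_{J,\theta}$ be the law of $m$ examples with target $\theta$ on side $J$. Set
$$\delta(E_m,H_m):=\inf_{\mathsf K}\max_\theta\big\|\mathsf KP^{(m)}_{E,\theta}-P^{(m)}_{H,\theta}\big\|_{\rm TV},$$
where the Markov kernel $\mathsf K$ may not depend on $\theta$. Then $\Delta(E_m,H_m)$ is the larger of $\delta(E_m,H_m)$ and $\delta(H_m,E_m)$.

## 3 When nearby labels give equivalent experiments

A short sample is unlikely to meet a changed label, and a long sample reveals the target.

**Lemma 3.1** (Comparison at every sample count)**.** *Let $(c^E_\theta)$ and $(c^H_\theta)$ share a domain and an index set of size $N=2^R$. Suppose that $P[c^E_\theta\ne c^H_\theta]\le\varepsilon$ for every $\theta$, and that within each family distinct indices disagree with probability at least $1/8$. Then*
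$$\sup_{m\ge0}\Delta(E_m,H_m)\le\max\{12R\varepsilon,\,1/N\}.$$

*Proof.* For $m\le12R$, use the identity kernel. If both sides draw the same points, their samples differ with probability at most $m\varepsilon$.

For $m>12R$, let the kernel choose an index consistent with its input, or any index if none is consistent. It outputs $m$ fresh examples for that index from the other family. Since $(7/8)^6<1/2$, some wrong index is consistent with probability at most $N(7/8)^m\le1/N$. This bounds the total variation error. Both kernels work in either direction. □

## 4 A profile-preserving exchange of blocks

Rounding up, we may assume that $B$ is an integer. For large $s$, put
$$q:=2^s,\qquad k:=\lfloor q^{1/(B+2)}\rfloor,\qquad \ell:=\lfloor k/\sqrt s\rfloor.$$
Let $V:=\mathbb F_q^k$, and let $W\subseteq V$ be the span of the first $\ell$ coordinate vectors. The index set is $\Theta:=V\times W$, so $N=q^{k+\ell}$ and $R=(k+\ell)s$. For large $s$,
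$$ks\le R\le2ks,\qquad 36R^{B+1}\le q\le R^{B+2}. \tag{1}$$
Indeed, $q<(k+1)^{B+2}\le R^{B+2}$, and $R^{B+1}/q\le(2s)^{B+1}/k\to0$. In particular, $\log R\le s\le(B+2)\log R$.

### 4.1 Matching equality tests with parity

Let $\lambda:\mathbb F_q\to\mathbb F_2$ be the first coordinate in a fixed binary basis. For $a,u\in V$, write
$$\langle a,u\rangle:=\sum_ja_ju_j,\qquad \chi_u(a):=(-1)^{\lambda(\langle a,u\rangle)}.$$
If $u\ne0$ and $a$ is uniform, then $\langle a,u\rangle$ is uniform in $\mathbb F_q$. Hence the $\mathbb F_2$-bilinear form $\lambda(\langle a,u\rangle)$ is nondegenerate. In dual binary bases for $a$ and $u$, the $\chi_u$ are exactly the parities on $ks$ bits.

Put $\gamma:=\frac12(1-2/q)^2$, so that $1/4\le\gamma<1/2$ and $1/2-\gamma\le2/q$ for large $s$. Put $L:=q^{\ell-1}/2$. A block has domain
$$\mathcal Y:=V\times\mathbb F_q\times\{0,\tfrac1L,\dots,\tfrac{L-1}L\},$$
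with points written $(a,y,z)$. Once $\ell\ge3$, both $L/2$ and $\gamma L$ are integers. The events $z<1/2$ and $z<\gamma$ therefore have probabilities exactly $1/2$ and $\gamma$. For $u\in V$, define
$$
e_u(a,y,z):=\begin{cases}1-2\cdot\mathbf 1\{y=\langle a,u\rangle\},&z<1/2,\\ \chi_u(a),&z\ge1/2,\end{cases}
\qquad
h_u(a,y,z):=\begin{cases}1,&z<\gamma,\\ \chi_u(a),&z\ge\gamma.\end{cases}
$$

**Lemma 4.1** (Equal correlations and nearby labels)**.** *Under the uniform distribution on $\mathcal Y$, for all $u\ne u'$,*
$$\mathbb E[e_ue_{u'}]=\mathbb E[h_uh_{u'}]=\gamma,\qquad \mathbb P[e_u\ne h_u]\le3/q.$$

*Proof.* Distinct parities are orthogonal, so the parity regions contribute nothing to either correlation. This gives $\mathbb E[h_uh_{u'}]=\gamma$.

The variable $y-\langle a,u\rangle$ is uniform and independent of $a$, and $\langle a,u-u'\rangle$ is uniform. Thus $y-\langle a,u\rangle$ and $y-\langle a,u'\rangle$ are independent and uniform. The two equality labels are then independent with mean $1-2/q$, so $\mathbb E[e_ue_{u'}]=\frac12(1-2/q)^2=\gamma$.

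Finally, $e_u$ and $h_u$ can differ only if $y=\langle a,u\rangle$ or $\gamma\le z<1/2$. These events have total probability at most $3/q$. □

### 4.2 Assembling the two classes

Both classes have domain $\mathcal X:=\{0,1\}\times\mathcal Y$, of size $2q^{k+1}L=N$. Table 1 defines their concepts.

*Table 1: Labels of the target $(u,v)\in V\times W$, for $x\in\mathcal Y$.*

| Concept | At $(0,x)$ | At $(1,x)$ |
|---|---|---|
| $c^E_{u,v}$ | $e_u(x)$ | $h_v(x)$ |
| $c^H_{u,v}$ | $h_u(x)$ | $e_v(x)$ |

**Proposition 4.2** (Gram matrices and separation)**.** *The two base Gram matrices are equal. Within each class, distinct indices disagree with probability at least $1/8$, so each class has $N$ distinct concepts. Moreover, $P[c^E_\theta\ne c^H_\theta]\le3/q$ for every $\theta$.*

*Proof.* Average Lemma 4.1 over the two blocks. This gives the last assertion, and shows that on either side $(u,v)$ and $(u',v')$ have correlation
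$$\tfrac12\big(\gamma^{\mathbf 1\{u\ne u'\}}+\gamma^{\mathbf 1\{v\ne v'\}}\big).$$
For distinct indices this is at most $(1+\gamma)/2\le3/4$, so the disagreement probability is at least $1/8$. □

### 4.3 Equal profiles from a change of basis

A family of at most $\ell$ concepts cannot reveal which block carries the longer secret.

**Lemma 4.3** (Block exchange)**.** *For any $r\le\ell$ concepts $c_1,\dots,c_r$ of either class, there is a permutation $\pi$ of $\mathcal X$ such that $c_1\circ\pi,\dots,c_r\circ\pi$ belong to the other class.*

*Proof.* Let $(u_j,v_j)$ be the index of $c_j$. The $u_j$ span a space of dimension at most $\ell$, so some invertible $\mathbb F_q$-linear map $T:V\to V$ sends all of them into $W$. Define the permutation $\sigma(a,y,z):=(T^{\mathsf T}a,y,z)$ of $\mathcal Y$. Both block functions depend on $a$ and $u$ only through $\langle a,u\rangle$, and $\langle T^{\mathsf T}a,u\rangle=\langle a,Tu\rangle$. Therefore
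$$e_u\circ\sigma=e_{Tu},\qquad h_u\circ\sigma=h_{Tu}.$$
Set $\pi(0,x):=(1,x)$ and $\pi(1,x):=(0,\sigma x)$. Table 1 gives
$$c^E_{u_j,v_j}\circ\pi=c^H_{v_j,Tu_j},\qquad c^H_{u_j,v_j}\circ\pi=c^E_{v_j,Tu_j}.$$
Each $(v_j,Tu_j)$ lies in $V\times W$, so it is a valid index. □

**Proposition 4.4** (Profile agreement)**.** *Both profiles are less than $16\mu$ for every $\mu\ge1$, and they are equal for $1\le\mu\le\ell/16$.*

*Proof.* Take a $\mu$-witness $(c_1,\dots,c_r;Q)$ in either class. In the block labeled by $h$, every concept equals $1$ wherever $z<\gamma$. This region has $P$-mass $\gamma/2\ge1/8$, and hence $Q$-mass at least $1/(8\mu)$. Thus
$$\frac{r^2}{8\mu}\le\mathbb E_Q\Big[\Big(\sum_jc_j\Big)^2\Big]\le r+\frac{r(r-1)}r<2r,$$
which gives $r<16\mu$.

If $\mu\le\ell/16$, Lemma 4.3 applies. The concepts $c_j\circ\pi$ are distinct members of the other class. The distribution $Q'(x):=Q(\pi x)$ obeys the same density bounds because $P$ is uniform, and
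$$\mathbb E_{Q'}[(c_i\circ\pi)(c_j\circ\pi)]=\mathbb E_Q[c_ic_j].$$
So every $\mu$-witness in one class gives a $\mu$-witness of the same size in the other. □

## 5 The two memory bounds

A field system for $u$ occupies about $k^2s$ bits. The choice of $\ell$ lets a binary system for $v$ fit in the same space. Learning $u$ from parities requires order $k^2s^2$ bits or exponentially many samples.

### 5.1 Solving the easy equations

**Proposition 5.1** (Exact learning by elimination)**.** *A one-pass learner recovers each easy target with probability at least $2/3$, using $24qR$ samples, $O(R^2/\log R)$ bits and polynomial bit time in $R$.*

*Proof.* The learner keeps two linear systems in row-echelon form and discards dependent equations. It uses two kinds of examples.

- A point $(0,a,y,z)$ with $z<1/2$ and label $-1$ gives the equation $\langle a,u\rangle=y$ over $\mathbb F_q$, in the $k$ coordinates of $u$.
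- A point $(1,a,y,z)$ with $z\ge1/2$ gives the value of $\lambda(\langle a,v\rangle)$. This is an equation over $\mathbb F_2$ in the $\ell s$ bits of $v$.

These events have probabilities $1/(4q)$ and $1/4$, and each is independent of $a$.

Suppose that one system does not yet have full rank, and fix a nonzero solution $w$ of its homogeneous part. The linear form in a new equation for that system is nonzero at $w$ with probability at least $1/2$, in which case the rank rises. So until both systems have full rank, each example raises their total rank with conditional probability at least $1/(8q)$.

Only $k+\ell s\le R$ increases are needed, so the expected waiting time is at most $8qR$. By Markov's inequality, $24qR$ examples determine $(u,v)$ with probability at least $2/3$. The learner outputs the solution if it is unique, and a fixed index otherwise.

Since $(\ell s)^2\le k^2s$, the two systems, a counter and scratch space take
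$$k(k+1)s+\ell s(\ell s+1)+O(R)=O(k^2s)$$
bits. By (1), $k^2s\le R^2/s\le R^2/\log R$.

To represent $\mathbb F_q$, find the first irreducible binary polynomial of degree $s$ by trial division. This takes $q^{O(1)}$ time and $O(s)$ bits. Since $q\le R^{B+2}$, this search and all the eliminations take polynomial bit time in $R$. □

### 5.2 Embedding parity in the hard class

**Theorem 5.2** (Parity lower bound; Lyu et al., 2023)**.** *For each fixed $p\ge1$ there is $\kappa_p>0$ such that the following holds for all large $n$. Let $U,A_1,\dots,A_m$ be independent and uniform in $\mathbb F_2^n$, with $m\le2^{\kappa_pn}$. A deterministic ordered $p$-pass program with at most $\kappa_pn^2$ bits, reading $(A_t,(-1)^{A_t\cdot U})_{t\le m}$, outputs $U$ with probability at most $2^{-\kappa_pn}$.*

Zhang (2026, Theorem 2) gives a version with explicit constants.

**Proposition 5.3** (Hardness for improper learners)**.** *Fix $p\ge1$ and $\rho>0$. An ordered $p$-pass learner that achieves error below $1/16$ on each hard target with probability at least $\rho$ has $b=\Omega_p(R^2)$ or $m=N^{\Omega_p(1)}$.*

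*Proof.* Put $n:=ks\ge R/2$, and consider the target $(U,0)$ with $U$ uniform in $V$. Its label at $(i,a,y,z)$ is $\chi_U(a)$ when $i=0$ and $z\ge\gamma$. Everywhere else the label does not depend on $U$. A parity example $(a,\chi_U(a))$ and an independent uniform triple $(i,y,z)$ therefore determine a correctly distributed hard example.

Draw one such triple for each stream position, use it on every pass, and run the learner on the resulting examples. At a final state with hypothesis $g$, output a vector $u$ minimizing $P[g\ne c^H_{u,0}]$. Distinct concepts are at distance at least $1/8$. By the triangle inequality, the output is $U$ whenever $g$ has error below $1/16$.

By averaging, we can fix the triples and the learner's coins so that the success probability over $U$ and the parity stream remains at least $\rho$. Building these choices into the transitions gives a deterministic parity program with the same $p$, $b$ and $m$. For large $n$, Theorem 5.2 forces $b>\kappa_pn^2$ or $m>2^{\kappa_pn}$. □

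## 6 The separation and the cost of simulation

*Proof of Theorem 1.1.* Proposition 4.2 gives the number of concepts and part 4. It also lets us apply Lemma 3.1 with $\varepsilon=3/q$. Since $N\ge q$, (1) yields
$$\sup_{m\ge0}\Delta(E_{s,m},H_{s,m})\le36R/q\le R^{-B},$$
which is part 1. Proposition 5.1 gives part 2 with at most $24R^{B+3}$ samples, and Proposition 5.3 gives part 3. Proposition 4.4 gives part 5 with
$$M_s:=\ell/16=\Theta(R/s^{3/2})=\Theta_B\big(R/(\log R)^{3/2}\big).$$

For part 6, every coordinate of $\mathcal X$ and $\Theta$ ranges over a set whose size is a power of two. Concatenating the coordinates identifies each of $\mathcal X$ and $\Theta$ with $\{0,1\}^R$, which gives the encodings and the sampler. With the field represented as in Proposition 5.1, a label requires one inner product and a few comparisons. That proposition also bounds the learning time. □

The source paper's consequence for streaming simulation holds for this pair by the same composition argument.

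**Corollary 6.1** (Cost of a streaming kernel)**.** *Fix $p\ge1$ and $\eta<2/3$. Suppose a target-independent $b$-bit simulator makes $p$ ordered passes over $m$ hard examples and emits a stream of $24qR$ easy examples, within total variation $\eta$ for every target. Then $b=\Omega_p(R^2)$ or $m=N^{\Omega_p(1)}$.*

*Proof.* Feed the emitted stream to the learner of Proposition 5.1. The combined program uses $b+O(R^2/\log R)$ bits and recovers each hard target with probability at least $2/3-\eta$. Apply Proposition 5.3. □

## AI use statement

An AI model developed and wrote this proof. It has not been machine-checked.
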